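\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\begin{document}
\begin{center}
\Large The Critical Dependency Of Hierarchical Games \\ With Mutual Ownership
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.5cm}

\begin{abstract}
In the hierarchical games of Kraus and Lentner, a fixed number of deciding players steer executive players through a graph of companies, which hold noisy (logistic) votes at inverse temperature $\beta$. We ask how small $\beta$ can be if commands are to act over arbitrarily large undirected distance. All graphs are allowed, including those with directed loops.

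If nobody holds shares worth more than $C$ companies, the critical value is $(1+o(1))/\sqrt C$ as $C\to\infty$. For $\beta\sqrt C\le\exp(-7C^{-1/6})$ influence decays exponentially on every graph. For $\lfloor C\rfloor\tanh^2\beta>1$ every sufficiently small odd function of the commands occurs exactly as an influence, at arbitrarily large distance and with at most three owners per company. If the deciding players are exempt from the bound, the critical value is $(1+o(1))/C$.

For the prisoner's dilemma we give two explicit families with a phase transition at asymptotically the lowest value permitted by this bound. Growing dependency creates cooperation in one and destroys it in the other.
\end{abstract}

\tableofcontents

\section{Introduction}
About a decade ago, Kraus and Lentner \cite{KL15} proposed a model for games that are played through a network of companies. Deciding players issue commands, each company holds a noisy vote among its owners, and executive players finally make the moves in a given game $G$. The payoff returns to the deciding players according to the Shapley value. Kraus and Lentner study treelike graphs by comparison with the Ising model, and they argue that high dependency causes a phase transition to cooperation. They also define the model on graphs with directed loops and ask for its phase transitions \cite[Question 16]{KL15}. Without loops the votes form a sigmoid belief network \cite{Nea92}. The rule used for loops has since been derived for general cyclic causal models in \cite{FGV25}. For other approaches to control under cross-ownership see \cite{LS11} and \cite{KP15}.\\

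In this article we determine how far the phase transition can be lowered by the choice of the graph. The relevant parameter is the largest total amount $C$ of shares in one hand. Write $\beta_c(C)$ for the infimum of the inverse temperatures at which a fixed number of deciding players can keep influence over arbitrarily large undirected distance. Our main result is that for $C\ge2$
\[
\frac{\exp(-7C^{-1/6})}{\sqrt C}\ \le\ \beta_c(C)\ \le\ \artanh\frac1{\sqrt{\lfloor C\rfloor}} .
\]
Hence $\beta_c(C)\sqrt C\to1$, although a gap remains for each fixed $C$. The effect is due to loops: without them no transition occurs below $\beta=1$, however large $C$ is. The definitions are given in section 2.\\

In section 3 we prove the lower bound, with no assumption on degrees, girth or the size of single weights. Dobrushin's criterion \cite{Dob70} only reaches $\beta\approx1/C$. The closest general results are the spectral conditions for rapid mixing of Ising models \cite{BB19}, \cite{EKZ22} and of non-quadratic Hamiltonians \cite{AJKPV23}. The last of these requires the Hessian to have norm at most an absolute constant, which cannot exceed $1$. It applies to our model for small $\beta^2C$. On a deep $C$-ary tree that norm approaches $2\beta\sqrt C$, so such a criterion cannot pass $\beta^2C=1/4$.

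To reach the constant $1$, we use a cluster representation in the style of Edwards and Sokal \cite{ES88} and count self-avoiding paths, as in Fisher's bound \cite{Fis67}. A direct comparison with percolation would lose a factor $2$ on every edge, and the interactions are not ferromagnetic. We recover this factor by an induction which shows that no set of spins is far from uniformly distributed.\\

In section 4 we construct the matching examples. Two companies that own each other create a repulsive interaction between their outside owners. We use it to join two trees along their leaves. This geometry is Jelitto's closed Cayley tree \cite{Jel79}, and the resulting condition $d\tanh^2\beta>1$ is that of Kesten and Stigum \cite{KS66}, see also \cite{EKPS00}. Above this point we realize all sufficiently small odd influences, and hence all matrices of payoff shares, even with negative entries. So with loops, bounded holdings and large distance do not constrain the shares at all, which bears on \cite[Question 14]{KL15}. We close with the prisoner's dilemma, where the transition can lead towards cooperation or away from it.

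\section{Definition Of The Game With Bounded Holdings}

\begin{definition}[Hierarchy]
A \emph{network} is a finite directed graph on a set $V$, without edges $pp$, with weights $f_{vp}>0$ on its edges and $f_{vp}=0$ otherwise. If $f_{vp}>0$, then $v$ is an \emph{owner} of $p$. Vertices without owners are \emph{sources}. All others are \emph{companies} and satisfy $\sum_vf_{vp}=1$. The \emph{holding} of $v$ is $\sum_pf_{vp}$.

A \emph{hierarchy} is a connected network with a set $L$ of $n\ge1$ companies, the \emph{executive players}. Its $m\ge1$ sources form the set $\Lambda$ of \emph{deciding players}. Its \emph{depth} $R$ is the distance between $\Lambda$ and $L$ in the underlying undirected graph.
\end{definition}

Let $F$ be the matrix $F_{pv}=f_{vp}$ and let $\|\cdot\|$ be the Euclidean operator norm. If all holdings are at most $C$, then $\sum_p(Fx)_p^2\le\sum_{p,v}f_{vp}x_v^2\le C\sum_vx_v^2$, so $\|F\|\le\sqrt C$.

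\subsection{Conditional Influences And Payoffs}
We use the logistic form of the vote in \cite[Lemma 5]{KL15} and absorb the free float into a single parameter $\beta>0$, the \emph{dependency}. Throughout, $\theta=\tanh\beta$. On the spins $\tau\in\{\pm1\}^V$ consider the probability measure
\[
\mu(\tau)\ \propto\ \prod_{p\text{ company}}K_p(\tau),\qquad K_p(\tau)=1+\tau_p\tanh\big(\beta(F\tau)_p\big).
\]
Conditioning on $\tau_\Lambda=\sigma$ gives the distribution of \cite[section 2.1]{KL15}, with or without loops.

\begin{definition}[Influence]
The \emph{influence} on $i\in L$ is the odd function
\[
r_i:\{\pm1\}^\Lambda\to[-1,1],\qquad r_i(\sigma)=\E_\mu[\tau_i\mid\tau_\Lambda=\sigma].
\]
\end{definition}

Let $G$ be a game of the executive players with moves $\pm1$ and payoffs $u_i$. In the hierarchical game $\Gamma$, each $\lambda\in\Lambda$ chooses a command for each $i\in L$. Player $i$ independently makes a move with mean $r_i(\sigma^{(i)})$, where $\sigma^{(i)}$ lists the commands for $i$. Then $\lambda$ receives $\nu_\lambda=\sum_i\phi_\lambda^{(i)}\E u_i$. Here the \emph{shares} $\phi^{(i)}$ are the Shapley value of the coalition function
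\begin{equation}\label{coalition}
z_i(T)=\frac{r_i(\sigma^T)+r_i(\sigma^\Lambda)}{2r_i(\sigma^\Lambda)},\qquad T\subseteq\Lambda,
\end{equation}
and $\sigma^T$ is $+1$ on $T$ and $-1$ elsewhere. This requires $r_i(\sigma^\Lambda)\ne0$.

\begin{lemma}[Small Votes]\label{votes}
Put $g(t)=\frac12\big(\theta+\tanh(\beta(2t-1))\big)$. The quantity $\tanh(\beta(F\tau)_p)$ equals
\begin{itemize}
\item $\theta\tau_u$ for a single owner $u$,
\item $g(t)\tau_u+g(1-t)\tau_v$ for two owners with weights $t$ and $1-t$,
\item $\alpha_1(\tau_u+\tau_v+\tau_w)-\alpha_3\tau_u\tau_v\tau_w$ for three owners with equal weights, where $\alpha_1=\frac14(\theta+\tanh\frac\beta3)$ and $\alpha_3=\frac14(3\tanh\frac\beta3-\theta)$ lie in $(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Compare the values at all spins. Strict concavity of $\tanh$ on $[0,\infty)$ gives $\alpha_3>0$.
\end{proof}

\begin{remark}
We always compute from $\mu$ and do not use the identification with the Ising model in \cite[Theorem 11]{KL15}, which is not exact when a company has several random owners. For two independent owners with weights $\frac12$ and mean $x\in(0,1)$, the vote has mean $\theta x$. The Ising model gives the larger value $2x\tanh\frac\beta2\big/\big(1+x^2\tanh^2\frac\beta2\big)$.
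\end{remark}

\subsection{The Two Phases}

\begin{definition}
Fix $m$, $n$ and $\beta$. A class of hierarchies \emph{forgets} if $r_i(\sigma)\to0$ as $R\to\infty$, uniformly over the class. It is \emph{universal} if there is an $\varepsilon>0$ such that every family of odd functions $r_i:\{\pm1\}^\Lambda\to[-\varepsilon,\varepsilon]$, $i\in L$, is exactly the family of influences of members with arbitrarily large depth.

The \emph{critical dependency} $\beta_c(C)$ is the infimum of all $\beta$ at which the hierarchies with holdings at most $C$ do not forget. We define $\beta_c^*(C)$ in the same way, with the bound imposed only on companies.
\end{definition}

Our bounds on $\beta_c$ and $\beta_c^*$ hold for all $m$ and $n$. Distance has to be measured without regard to direction, because a jointly owned loop couples two vertices at every $\beta$, see (\ref{loop}).

\section{Hierarchies Below The Threshold Forget}
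In subsections 3.1 to 3.3 we put $\delta=\beta^{1/3}$ and consider networks, connected or not, with
\begin{equation}\label{hyp}
\delta\le0.4,\qquad \beta\|F\|\le e^{-7\delta}.
\end{equation}
We also put $\xi=e^{2\beta+2\delta}$, so that $1<\xi<3$.

\subsection{Votes As Random Parity Checks}
Write $\tan(\beta x)=\sum_{k\text{ odd}}q_kx^k$. Then $q_k>0$ and $\tanh(\beta x)=\sum_k(-1)^{(k-1)/2}q_kx^k$.

\begin{definition}[Check]
A \emph{check} of odd \emph{order} $k$ is a tuple $c=(p;v_1,\dots,v_k)$, where the $v_j$ are owners of the \emph{head} $p$, possibly repeated. It is \emph{simple} if $k=1$. We set
\[
q(c)=q_k\prod_jf_{v_jp},\qquad \chi_c(\tau)=1+(-1)^{(k-1)/2}\,\tau_p\tau_{v_1}\cdots\tau_{v_k}\in\{0,2\}.
\]
\end{definition}

Expanding the powers of $(F\tau)_p$ gives
\[
K_p=(1-\tan\beta)+\sum_{c\text{ with head }p}q(c)\chi_c ,
\]
with nonnegative terms. So $\mu$ extends to pairs $(\tau,\omega)$, where $\omega$ is a set of checks with distinct heads. The weight of a pair is $\prod_{c\in\omega}q(c)\chi_c(\tau)$, times $1-\tan\beta$ for every company that is not a head. Given $\tau$, the companies choose independently, and $p$ chooses $c$ with probability
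\begin{equation}\label{choose}
\frac{q(c)\chi_c(\tau)}{K_p(\tau)}\le\frac{q(c)\chi_c(\tau)}{1-\theta}.
\end{equation}

Join each check of $\omega$ to the vertices occurring in it. The components of this bipartite graph are the \emph{clusters}. Each $\chi_c$ is even and involves only one cluster. Given $\omega$, the law of $\tau$ is therefore invariant under flipping any cluster. If $N_S(\omega)$ clusters meet $S\subseteq V$, this gives
\begin{equation}\label{flip}
\mu(\tau_S=\sigma)\le\E\,2^{-N_S}.
\end{equation}

A \emph{path} is a sequence $\gamma=(x_0,c_1,x_1,\dots,c_\ell,x_\ell)$, $\ell\ge1$, of distinct vertices and of checks with distinct heads, such that $x_{j-1}$ and $x_j$ occur in $c_j$. Put $b(c)=1$ for simple checks and $b(c)=2^{k-2}$ for checks of order $k\ge3$.

\begin{lemma}[Packing]\label{packing}
For all $\omega$ and $S$ there is a set $\PP$ of paths in $\omega$ with both ends in $S$ such that no two of them share a check, their simple checks together form a forest on $V$, and
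\[
2^{|S|-N_S}\le\prod_{\gamma\in\PP}\Big(4\prod_{c\in\gamma}b(c)\Big).
\]
\end{lemma}
\begin{proof}
In each cluster meeting $S$ take a spanning tree, rooted at an element of $V$. As long as the tree contains two points of $S$, choose a deepest node $z$ whose subtree contains at least two. Each child subtree of $z$ then contains at most one.

If $z$ is a check of order $k$, it has a parent and hence at most $k$ children. Its subtree contains at most $k$ points of $S$, so $k\ge3$. Add the path between two of these points to $\PP$ and delete the subtree of $z$. This path passes through $z$, and $2^k=4b(z)$.

If $z$ is a vertex, choose two points of $S$ in its subtree, one of which may be $z$. Add the path between them to $\PP$ and delete the one or two child subtrees that it enters. This removes at most two points of $S$.

In both cases a rooted tree remains and all checks of the new path have been deleted. If $j$ points of $S$ were removed, the factor of the new path is at least $2^j$. In the end each tree has at most one point of $S$ left, so at least $|S|-N_S$ points were removed. A cycle of simple checks, even of length two, would give a cycle in a spanning tree.
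\end{proof}

\subsection{Counting Paths}
For a check of order $k$ put
\[
w(c)=\frac{\xi}{1-\theta}\,2^{k-1}q(c),\qquad\text{and}\qquad w(\gamma)=\prod_{c\in\gamma}w(c).
\]
The next lemma rests on one observation. A path between two sources must pass from one owner of a company to another, and only the rare checks of order at least $3$ allow this.

\begin{lemma}\label{paths}
Assume (\ref{hyp}). Let $S$ be a set of sources and $i$ a company at undirected distance at least $R$ from $S$. Summing over oriented paths, we have
\[
\sum_{\gamma:S\to S}w(\gamma)\le\frac{\delta|S|}{\xi},\qquad\qquad
\sum_{\gamma:S\to i}w(\gamma)\le\frac{2\sqrt{|S|}}{\delta}\,e^{-\delta R}.
\]
\end{lemma}
\begin{proof}
Define the matrix
\[
B=\frac{\xi\beta}{(1-\theta)\cos^22\beta}\,F.
\]
Since $\beta\le0.064$, we have $(1-\theta)^{-1}\le e^{2\beta}$, $\cos^{-2}2\beta\le e^{\beta}$ and $5\beta\le\delta$. Hence $\|B\|\le e^{5\beta+2\delta-7\delta}\le e^{-4\delta}$.

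Differentiating $\sum_k2^{k-1}q_kx^k=\frac12\tan(2\beta x)$ at $x=1$ gives
\[
\sum_kk\,2^{k-1}q_k=\frac{\beta}{\cos^22\beta},\qquad
\sum_kk(k-1)2^{k-1}q_k=\frac{4\beta^2\tan2\beta}{\cos^22\beta}.
\]
So the checks with head $p$ that contain a given owner $v$ have total $w$-weight at most $B_{pv}$. Those that contain two given owners $v\ne v'$ have total weight at most
\[
\frac{2(1-\theta)\sin4\beta}{\xi}\,B_{pv}B_{pv'}\le\frac{8\beta}{\xi}\,B_{pv}B_{pv'}.
\]
Say that a step $(x,c,y)$ goes \emph{up} if the head of $c$ is $x$, \emph{down} if it is $y$, and \emph{across} otherwise. The total weights of these steps are bounded by the $(x,y)$-entries of $B$, $B^T$ and $\frac{8\beta}\xi B^TB$, respectively.

Heads are distinct, so a step down is never followed directly by a step up. No step up leaves a source, and no step down enters one. A path from a source therefore consists of $j\ge0$ blocks of the form
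\[
\text{(any number of steps down) (one step across) (any number of steps up)},
\]
followed by some steps down. If it ends in a source, these last steps are absent and $j\ge1$.

Let $|\gamma|$ be the number of steps, with steps across counted twice, and give $\gamma$ the extra weight $t^{|\gamma|}$. One block is then bounded entrywise by
\[
M_t=\frac{8\beta}{\xi}\,Q_t^TQ_t,\qquad Q_t=\sum_{a\ge1}(tB)^a .
\]
For $t=1$ we have $\|Q_1\|\le1/(4\delta)$ and $\|M_1\|\le\delta/(2\xi)\le\frac12$. The first sum is thus at most $\sum_{j\ge1}\mathbf 1_S^TM_1^j\mathbf 1_S\le\delta|S|/\xi$.

For $t=e^\delta$ we have $\|Q_t\|\le1/(3\delta)$, so $\|M_t\|\le8\delta/9\le\frac12$ and $\|I+Q_t\|\le1/\delta$. Every path from $S$ to $i$ has $|\gamma|\ge R$. The second sum is thus at most
\[
e^{-\delta R}\sum_{j\ge0}\mathbf 1_S^TM_t^j(I+Q_t^T)\mathbf 1_{\{i\}}\le e^{-\delta R}\,\frac{2\sqrt{|S|}}{\delta}.\qedhere
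\]
\end{proof}

\subsection{Decay Of The Conditional Influence}

\begin{lemma}\label{induction}
Every network satisfying (\ref{hyp}) has the following two properties.
\begin{enumerate}
\item[(a)] Let $\PP$ be a set of paths, no two sharing a check, whose checks have distinct heads and whose simple checks together form a forest. Then
\[
\mu(\text{all checks of $\PP$ lie in }\omega)\cdot\prod_{\gamma\in\PP}\prod_{c\in\gamma}b(c)\ \le\ \prod_{\gamma\in\PP}\xi\,w(\gamma).
\]
\item[(b)] For every set $S$ of sources and every $\sigma$, we have $\mu(\tau_S=\sigma)\le(e^{2\delta}/2)^{|S|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the number of companies. If there is none, $\mu$ is uniform and there are no paths.

(a) Let $X$ be the set of vertices in the simple checks of $\PP$. We claim that
\begin{equation}\label{flat}
\mu(\tau_X=\sigma)\le(\xi/2)^{|X|}\quad\text{for all }\sigma .
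\end{equation}
This is trivial if $X$ is empty. Otherwise $X$ contains a company. Delete all edges into $X$. This sets some rows of $F$ to zero, so the new network satisfies (\ref{hyp}). It has fewer companies, and $X$ consists of sources in it. Hence its measure $\mu'$ satisfies (b) for $X$. The deleted factors $K_p$ lie in $[1-\theta,1+\theta]$, and $\frac{1+\theta}{1-\theta}=e^{2\beta}$. So $\mu(\tau)\le e^{2\beta|X|}\mu'(\tau)$, which proves (\ref{flat}).

Now apply (\ref{choose}) to all checks of $\PP$, and use $\chi_c\le2$ for those that are not simple. The product of the factors $\chi_c=1+\tau_p\tau_v$ over a forest has mean $1$ under the uniform measure. By (\ref{flat}) its mean under $\mu$ is at most $\xi^{|X|}$. As $2b(c)=2^{k-1}$ for $k\ge3$, the left side of (a) is at most
\[
\xi^{|X|}\prod_c\frac{2^{k(c)-1}q(c)}{1-\theta},
\]
where $k(c)$ is the order of $c$. A path with $\ell$ checks contributes at most $\ell+1$ vertices to $X$, and (a) follows.

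(b) Combine (\ref{flip}) with lemma \ref{packing}, and sum the bound (a) over all possible sets $\PP$ of unoriented paths. Each path has two orientations, so lemma \ref{paths} yields
\[
2^{|S|}\mu(\tau_S=\sigma)\le\sum_{\PP}\prod_{\gamma\in\PP}4\xi\,w(\gamma)
\le\exp\Big(2\xi\sum_{\gamma:S\to S}w(\gamma)\Big)\le e^{2\delta|S|}.\qedhere
\]
\end{proof}

\begin{theorem}\label{decay}
Let $C\ge1$, $\delta=\beta^{1/3}$ and $\beta\sqrt C\le e^{-7\delta}$. In every hierarchy of depth $R$ with $m$ deciding players and all holdings at most $C$,
\[
|r_i(\sigma)|\le\frac{6\sqrt m}{\delta}\,\big(2e^{4\beta C}\big)^m\,e^{-\delta R}\qquad\text{for all }i\in L\text{ and }\sigma .
\]
\end{theorem}
\begin{proof}
From $\delta^3\le e^{-7\delta}$ and $0.4^3>e^{-2.8}$ we get $\delta<0.4$, so (\ref{hyp}) holds. If the cluster of $i$ misses $\Lambda$, flipping it reverses $\tau_i$ and preserves $\tau_\Lambda$. Otherwise $\omega$ contains a path from $\Lambda$ to $i$. By lemma \ref{induction}(a) for single paths and lemma \ref{paths},
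\[
|r_i(\sigma)|\;\mu(\tau_\Lambda=\sigma)\le\xi\sum_{\gamma:\Lambda\to i}w(\gamma)\le\frac{6\sqrt m}{\delta}\,e^{-\delta R}.
\]
The function $\log K_p$ is $2\beta$-Lipschitz in $(F\tau)_p$. So flipping one source changes $\mu(\tau)$ by a factor of at most $e^{4\beta C}$, and $\mu(\tau_\Lambda=\sigma)\ge(2e^{4\beta C})^{-m}$.
\end{proof}

\subsection{Three Further Classes}
The next bounds use standard arguments. The first covers deciding players with unlimited holdings. The other two show that loops and a third owner are both needed for the constructions of section 4 when $\beta<1$.

\begin{lemma}\label{easy}
Consider a hierarchy of depth $R$.
\begin{enumerate}
\item[(a)] If all companies hold at most $C$ and $\eta=\beta+\beta C+\beta^2C<1$, then $|r_i|\le\eta^{R/2}$. This applies whenever $\beta\le1/(C+2)$.
\item[(b)] If there is no directed loop and $\beta<1$, then $|r_i|\le\beta^R$.
\item[(c)] If every company has at most two owners, then $|r_i|\le\theta^R$ for every $\beta$.
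\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b) we couple the laws under the commands $\sigma$ and $-\sigma$. If $\pi_v$ is the probability of a disagreement at $v$, then $|r_i(\sigma)|\le\pi_i$.

(a) We have $\log K_p=\beta\tau_p(F\tau)_p-\log\cosh\beta(F\tau)_p$. So flipping $\tau_u$ changes the conditional probability of $\tau_v=1$, given all other spins, by at most
\[
c_{vu}=\beta f_{uv}+\beta f_{vu}+\beta^2\sum_pf_{vp}f_{up}.
\]
For a company $v$ these numbers sum to at most $\eta$, and they vanish beyond distance $2$. Couple the two Glauber dynamics optimally at each update and take a stationary law of the pair. Then $\pi_v\le\sum_{u\ne v}c_{vu}\pi_u$ for all companies, as in \cite{Dob70}. Iterate this inequality.

(b) Hold the votes from the top down with common uniform random numbers. Then $\pi_p\le\beta\sum_vf_{vp}\pi_v$, and again we iterate.

(c) Here $K_p=1+\sum_vg(f_{vp})\tau_v\tau_p$ with $g\ge0$ and $\sum_vg(f_{vp})=\theta$. Expand $\prod_pK_p$ into edge sets $E$ with distinct heads and sum over the spins of the companies. In the denominator of $r_i$ all companies must have even degree in $E$. Each of the $|E|$ heads is then also a tail, so $E$ is a union of disjoint directed loops. In the numerator $i$ has odd degree instead. The same count shows that $E$ is a directed path from a source to $i$, together with disjoint loops avoiding it. Hence $|r_i|$ is at most the sum of $\prod g(f_{vp})$ over these paths. Consider the walk from $i$ that moves from $p$ to $v$ with probability $g(f_{vp})$ and dies with probability $1-\theta$. The sum is at most the probability that it reaches $\Lambda$, which is at most $\theta^R$.
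\end{proof}

\section{Hierarchies Above The Threshold Are Universal}

\subsection{Steps For The Construction}

\begin{definition}[Wire]
A \emph{wire} is a network with at most three owners per company, a single source $v$ from which every vertex can be reached, and a distinguished company $o$ that holds nothing. We call $v$ the \emph{input}, $o$ the \emph{output} and their undirected distance the \emph{length}. The sum of $\prod_pK_p$ over all other spins is positive and even, hence proportional to $1+\rho\,\tau_v\tau_o$. We call $\rho$ the \emph{transmission}.
\end{definition}

We attach wires to a larger graph only at their two ends, and give the output no further owner. Up to a constant factor, a wire then acts like a single vote with mean $\rho\tau_v$. Transmissions multiply in series. If all loops lie inside wires and the wires are connected acyclically, we may compute from the top down. The construction has three steps.

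\begin{enumerate}
\item \textbf{Short wires} with any small transmission, of either sign, exist at every $\beta$.
\item \textbf{Long wires} with a fixed nonzero transmission exist above the threshold.
\item \textbf{Votes} turn the outputs of long wires into a basis of the odd functions, and short wires supply the coefficients.
\end{enumerate}

\subsection{Steps 1 And 2: Wires}\label{wires}

\textbf{The attenuator.} Let $p$ be owned by the input $v$ with weight $t$ and by $p'$ with weight $1-t$. Let $p$ be the sole owner of $p'$ and of the output. By lemma \ref{votes}, averaging $K_pK_{p'}$ over $\tau_{p'}$ gives $1+\theta g(1-t)+g(t)\tau_v\tau_p$. The transmission is therefore
\[
\frac{\theta g(t)}{1+\theta g(1-t)} .
\]
It is positive and takes every value in $(0,\theta^2)$ as $t$ runs through $(0,1)$. The input holds $t$, and all other holdings are at most $2$.\\

\noindent\textbf{The repulsive loop.} Given vertices $x$ and $y$, add a company $p$ owned equally by $x$, $y$ and $p'$, and let $p$ be the sole owner of $p'$. Averaging $K_pK_{p'}$ over $\tau_p$ and $\tau_{p'}$ gives
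\begin{equation}\label{loop}
1+\theta\alpha_1-\theta\alpha_3\tau_x\tau_y\ \propto\ \exp(-J_0\tau_x\tau_y),\qquad J_0=\artanh\frac{\theta\alpha_3}{1+\theta\alpha_1}>0 .
\end{equation}

\noindent\textbf{The wire $W_{j,\ell}$.} Fix an integer $d\ge2$. Take two copies of the $d$-ary tree of height $j\ge0$, in which parents own their children. Join each pair of corresponding leaves by a repulsive loop. Add a directed chain of $\ell\ge1$ edges from a vertex $a$ to a vertex $a'$. The input owns $a$, the vertex $a$ owns the first root, and $a'$ owns the second root and the output. All weights outside the loops are $1$. The input holds $1$. All holdings are at most $d$, and at most $2$ if $j=0$. The length is at least $\min(j,\ell)$.

\begin{lemma}\label{closed}
Let $J_{j+1}=d\artanh(\theta^2\tanh J_j)$. The transmission of $W_{j,\ell}$ is
\[
\rho_{j,\ell}=\theta^2\,\frac{\theta^\ell-\theta^2\tanh J_j}{1-\theta^{\ell+2}\tanh J_j}.
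\]
If $d\theta^2<1$, then $\rho_{j,j}\to0$ exponentially in $j$. If $d\theta^2>1$, then $\rho_{j,j}$ converges to some $\rho_*<0$.
\end{lemma}
\begin{proof}
Suppose that summing out everything below two corresponding vertices $x,y$ of height $j$ leaves a factor proportional to $1-\tanh(J_j)\tau_x\tau_y$. This holds for $j=0$ by (\ref{loop}). Summing over $\tau_x$ and $\tau_y$ leaves the same factor for their owners, with $\theta^2\tanh J_j$ in place of $\tanh J_j$. Two corresponding parents receive $d$ such factors, which gives the recursion. In the end $a$ and $a'$ carry the factor $(1-\theta^2\tanh(J_j)\tau_a\tau_{a'})(1+\theta^\ell\tau_a\tau_{a'})$, and the two outer edges contribute $\theta^2$.

The map $J\mapsto d\artanh(\theta^2\tanh J)$ is increasing, bounded and strictly concave on $[0,\infty)$. It fixes $0$ and has slope $d\theta^2$ there. So $J_j\le(d\theta^2)^jJ_0$, and for $d\theta^2>1$ the sequence converges to the unique positive fixed point.
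\end{proof}

\begin{lemma}[Short Wires]\label{short}
For every $\beta>0$ there is a $\rho_0>0$ such that every number in $[-\rho_0,\rho_0]$ is the transmission of a wire whose input holds at most $1$ and whose companies hold at most $2$.
\end{lemma}
\begin{proof}
Fix $\ell$ so large that $\rho_{0,\ell}<0$. One copy of $W_{0,\ell}$ followed by an attenuator gives all small negative values. Two copies followed by an attenuator give all small positive values. For the value $0$, let the input own a vertex that feeds two wires with opposite transmissions, and let their outputs own the final output equally.
\end{proof}

\begin{lemma}[Long Wires]\label{long}
Let $d\theta^2>1$ and $0<t<1$. For some $\rho\ne0$ there are arbitrarily long wires with transmission exactly $\rho$, whose input holds $t$ and whose companies hold at most $d$. If only $d\theta>1$, the same holds without the condition on the input.
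\end{lemma}
\begin{proof}
Put an attenuator with parameter $t$ in front of $W_{j,j}$. The transmissions converge to some $\rho'\ne0$. For large $j$, a second attenuator at the end adjusts the transmission to exactly $\rho=\theta^2\rho'/2$.

For the second claim, delete the input and the first tree from $W_{j,j}$. Make $a$ the input, and let it replace the deleted leaves in all repulsive loops. The length is still at least $j$. The proof of lemma \ref{closed} now gives $J_{j+1}=d\artanh(\theta\tanh J_j)$ and the transmission
\[
\theta\,\frac{\theta^j-\theta\tanh J_j}{1-\theta^{j+1}\tanh J_j}.
\]
For $d\theta>1$ this has a negative limit, and we adjust it as before.
\end{proof}

\subsection{Step 3: Arbitrary Influences}

\begin{theorem}\label{universal}
Let $m,n\ge1$ and let $d$ be an integer with $d\tanh^2\beta>1$. Then the hierarchies with holdings at most $d$ and at most three owners per company are universal. If $d\tanh\beta>1$, the same holds when only the holdings of companies are bounded.
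\end{theorem}
\begin{proof}
Take $\rho$ from lemma \ref{long} with $t=2^{-m}/n$. Fix $i\in L$. For every $S\subseteq\Lambda$ of odd size we build a vertex whose mean under the commands $\sigma$ is a function $P_S(\sigma)$. We always use new copies of all parts, so that different branches are independent given $\sigma$.

For $S=\{\lambda\}$ take the output of a long wire from $\lambda$, so $P_S=\rho\sigma_\lambda$. For larger $S$ choose $\lambda\ne\lambda'$ in $S$ and put $S'=S\setminus\{\lambda,\lambda'\}$. Take a company owned equally by a vertex for $S'$ and by the outputs of long wires from $\lambda$ and $\lambda'$. By lemma \ref{votes},
\[
P_S=\alpha_1(P_{S'}+\rho\sigma_\lambda+\rho\sigma_{\lambda'})-\alpha_3\rho^2\sigma_\lambda\sigma_{\lambda'}P_{S'} .
\]
By induction, $P_S$ is an odd multilinear polynomial in the variables of $S$, and its coefficient of $\prod_{\lambda\in S}\sigma_\lambda$ is nonzero. So the $2^{m-1}$ functions $P_S$ form a basis of the odd functions. They do not depend on the length of the wires.

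Feed the vertex for $S$ into a short wire with transmission $x_S\in[-\rho_0,\rho_0]$. Merge the $2^{m-1}$ outputs by a complete binary tree of companies with two equal owners, and let $i$ be its final vertex. Since $g(\frac12)=\theta/2$,
\[
r_i=(\theta/2)^{m-1}\sum_Sx_SP_S .
\]
These functions fill a neighbourhood of $0$ in the space of odd functions.

Do this separately for each $i\in L$. The resulting graph is connected, and its companies hold at most $d$. Each deciding player feeds at most $n2^{m-1}$ wires, and so holds at most $\frac12$ in the first case. Every undirected path from $\Lambda$ to $L$ traverses a long wire, so the depth is arbitrarily large.
\end{proof}

\begin{corollary}\label{critical}
For $C\ge2$ we have
\[
\frac{\exp(-7C^{-1/6})}{\sqrt C}\le\beta_c(C)\le\artanh\frac1{\sqrt{\lfloor C\rfloor}},\qquad
\frac1{C+2}\le\beta_c^*(C)\le\artanh\frac1{\lfloor C\rfloor}.
\]
In particular, $\sqrt C\,\beta_c(C)\to1$ and $C\beta_c^*(C)\to1$ as $C\to\infty$.
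\end{corollary}
\begin{proof}
If $\beta\sqrt C\le\exp(-7C^{-1/6})$, then $\beta^{1/3}\le C^{-1/6}$ and theorem \ref{decay} applies. The other lower bound is lemma \ref{easy}(a). Theorem \ref{universal} gives both upper bounds.
\end{proof}

\begin{corollary}
Under either assumption of theorem \ref{universal}, let $z_i:2^\Lambda\to\R$, $i\in L$, be any functions with $z_i(\emptyset)=0$ and $z_i(T)+z_i(\Lambda\setminus T)=1$. They are the coalition functions of hierarchies in the respective class with arbitrarily large depth and with influences independent of the depth. In particular, every real matrix of shares with $\sum_\lambda\phi_\lambda^{(i)}=1$ occurs.
\end{corollary}
\begin{proof}
Realize $r_i(\sigma^T)=\varepsilon'(2z_i(T)-1)$ for a small $\varepsilon'>0$ and insert this into (\ref{coalition}). For the last claim take $z_i(T)=\sum_{\lambda\in T}\phi_\lambda^{(i)}$.
\end{proof}

\subsection{Example: Prisoner's Dilemma}
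Let $m=n=2$, and let the move $+1$ mean cooperation. The prisoner's dilemma of \cite[section 4.3]{KL15} has payoffs $u_1=2s_2-s_1$ and $u_2=2s_1-s_2$ for moves $s_1,s_2$. Suppose that
\[
r_1(\sigma)=A\sigma_{\lambda_1}+A'\sigma_{\lambda_2},\qquad r_2(\sigma)=A'\sigma_{\lambda_1}+A\sigma_{\lambda_2},\qquad A,A'>0 .
\]
The shares of $\lambda_1$ are then $A/(A+A')$ and $A'/(A+A')$, so
\[
\nu_{\lambda_1}=\frac{(2A'-A)\,r_1(\sigma^{(1)})+(2A-A')\,r_2(\sigma^{(2)})}{A+A'},
\]
and symmetrically for $\lambda_2$. As in \cite{KL15}, both players have strictly dominant strategies in the following two cases.
\begin{itemize}
\item \textbf{Cooperation.} If $\frac12<A/A'<2$, all commands are $+1$ and each player earns $A+A'$.
\item \textbf{Defection.} If $A/A'>2$, then $\lambda_i$ tells $i$ to defect and the other executive player to cooperate. Each player earns $A'-A$.
\end{itemize}

Fix $d\ge4$. For each pair $(\lambda,i)$ take two wires from $\lambda$, whose outputs own a new company equally. This company owns half of $i$. If the transmissions are $\rho$ and $\rho'$, the coefficient of $\sigma_\lambda$ in $r_i$ is $\frac{\theta^2}4(\rho+\rho')$. We use three wires: two copies of $W_{j,j}$ in series, a chain of length $j$, and a chain of length $k=\lceil\sqrt j\,\rceil$. Their transmissions are $\rho_{j,j}^2$, $\theta^j$ and $\theta^k$. The first two rows of the following table define two families of hierarchies. The graphs do not depend on $\beta$, all holdings are at most $d$, and the depth tends to infinity with $j$.

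\begin{theorem}
For fixed $\beta$ with $d\theta^2\ne1$ and all large $j$, the game $\Gamma$ has a unique Nash equilibrium. Its type and the limit of its payoff are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c}
 & first family & second family\\ \hline\hline
$4A/\theta^2$ & $\rho_{j,j}^2+\theta^k$ & $\rho_{j,j}^2+\theta^k$\\ \hline
$4A'/\theta^2$ & $\rho_{j,j}^2+\theta^j$ & $\theta^j+\theta^k$\\ \hline\hline
$d\theta^2<1$ & defection, $0$ & cooperation, $0$\\ \hline
$d\theta^2>1$ & cooperation, $\theta^2\rho_*^2/2$ & defection, $-\theta^2\rho_*^2/4$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
We apply lemma \ref{closed}. If $d\theta^2<1$, both $\rho_{j,j}^2$ and $\theta^j$ are $o(\theta^k)$. Then $A/A'$ tends to $\infty$ in the first family and to $1$ in the second. If $d\theta^2>1$, then $\rho_{j,j}^2\to\rho_*^2>0$ and these two limits are exchanged. The payoffs follow from the two cases above.
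\end{proof}

In both families the limiting payoff fails to be analytic at $\beta=\artanh d^{-1/2}$, so this is a proper phase transition. By theorem \ref{decay}, no family with holdings at most $d$ and diverging depth can have a nonzero limiting influence when $\beta\le d^{-1/2}\exp(-7d^{-1/6})$.

\section{Open Questions}

\begin{question}
What is $\beta_c(C)$ for fixed $C$? The relative error $O(C^{-1/6})$ in corollary \ref{critical} comes from the induction in lemma \ref{induction} and need not be optimal. Can some hierarchy beat the value $1/\sqrt C$?
\end{question}

\begin{question}
Our long wires grow exponentially. How small can the critical dependency be on graphs of polynomial growth?
\end{question}

\begin{question}
Theorem \ref{universal} gives a neighbourhood of $0$ without determining its size. What is the full set of limiting influences for given $\beta$ and $C$?
\end{question}

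\end{document}
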